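\documentclass[final]{siamltex}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ii}{\textnormal{i}}
\newcommand{\e}{\textnormal{e}}
\newcommand{\zb}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}

\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Fast evaluation of exponential sums in several complex variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a fast Fourier-Laplace transform for arbitrary complex exponents and arbitrary complex nodes in every fixed dimension $d$.
A sum with $N$ exponents in the ball of radius $R\ge1$ in $\C^d$ is evaluated at $M$ nodes in the unit ball with $N+M+R^d$ operations on real numbers, up to a power of $\log(NR/\varepsilon)$.
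The error at each node is at most $\varepsilon$ times the modulus of the largest term at that node.
Up to logarithmic factors, this is the cost of the nonequispaced FFT in $d$ real variables, although nodes and exponents now range over $2d$ real dimensions.
More generally, $R^d$ can be replaced by the volume of a unit neighborhood of the convex hull of all sums of a node and a conjugate exponent.
\end{abstract}

\begin{keywords}
exponential sums, nonequispaced fast Fourier transform, discrete Laplace transform, multipoint evaluation, Moreau envelope, cap covering.
\end{keywords}

\begin{AMS}
65T50, 65Y20, 30E10, 52A27, 68W25
\end{AMS}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Many fast algorithms, beginning with the fast Fourier transform (FFT) \cite{CoTu65}, compute special cases of the sums
\begin{equation}\label{eq:sum}
 f(z_j)=\sum_{k=1}^N \hat f_k\,\e^{\lambda_k\cdot z_j},\quad j=1,\hdots,M,
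\end{equation}
where $\hat f_k\in\C$, $\lambda_k,z_j\in\C^d$, and $\lambda\cdot z:=\sum_\nu\lambda_\nu z_\nu$.
Let $|z_j|\le1$ and $|\lambda_k|\le R$.
For real nodes and imaginary exponents, nonequispaced FFTs \cite{DuRo93,ElSt98,BaMaKl19} and butterfly schemes \cite{MiBo96,Yi09,CaDeYi09} need $N+M+R^d$ operations up to logarithmic factors.
For real nodes and real exponents, there are the discrete Laplace transforms \cite{Ro88,St92} and, more recently, algorithms for softmax attention in fixed dimension \cite{GuEtAl25,HuCh26}.
The latter allow for very large $R$, but their cost is superlinear in the number of nodes unless the dimension is small.

Less is known when the terms both oscillate and vary in modulus.
Andersson \cite{An13} treats powers of complex numbers close to the unit circle.
Kunis and Melzer \cite{KuMe16} reach the whole unit disk for real exponents, by writing each block of the matrix as a Hadamard product of a low rank matrix and a Fourier matrix.
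They also consider the kernel in which both variables are complex, and indicate a fast method when nodes and exponents sample smooth contours in suitable ranges.
For polynomials, nearly linear bit complexity has been obtained in the unit disk \cite{Mo21} and in the unit polydisk \cite{GhEtAl23}, in both cases for an absolute error.
Imbach and Moroz \cite{ImMo23} use the Newton polygon to evaluate univariate polynomials with an error relative to the size of their terms.

In this paper we treat \eqref{eq:sum} for every fixed $d$, without assuming any structure of the nodes, the exponents, or the coefficients.
Let $\D$ be the closed unit disk and
\begin{equation}\label{eq:V}
 V:=\operatorname{vol}_{2d}\left(\conv\{z_j+\bar\lambda_k: j\le M,\;k\le N\}+\D^d\right).
\end{equation}
Our main result, Theorem \ref{thm:main}, is a deterministic algorithm which, for $\varepsilon\in(0,\frac12]$, computes values $\tilde f_j$ with
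\begin{equation}\label{eq:goal}
 |f(z_j)-\tilde f_j|\le\varepsilon\max_{k}\left|\hat f_k\,\e^{\lambda_k\cdot z_j}\right|,\quad j=1,\hdots,M,
\end{equation}
and uses
\begin{equation}\label{eq:cost}
 \OO\left((N+M+V)\log^{8d+1}\frac{NV}{\varepsilon}\right)
\end{equation}
operations on real numbers.
The estimate \eqref{eq:goal} is of the kind delivered by direct summation in floating point arithmetic, and it remains meaningful when the size of the terms changes by a factor $\e^R$ from one node to another.
After scaling nodes and exponents to the common radius $\sqrt R$, we have $V=\OO(R^d)$.
In comparison, a nonequispaced FFT for the oscillatory factor $\e^{\ii\operatorname{Im}(\lambda\cdot z)}$ alone works on a grid of order $R^{2d}$.
As a special case, we evaluate polynomials in $d$ variables with real exponents in $[0,R]^d$ at nodes whose coordinates have moduli between $\e^{-R}$ and $\e^R$, again with $V=\OO(R^d)$.

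The saving comes from convexity.
The pairs $(z,\bar\lambda)$ that contribute to \eqref{eq:sum} lie near the graph of the subdifferential of a convex function.
By a theorem of Minty \cite{Mi62}, such a graph is parametrized by $z+\bar\lambda$, so that only about $V$ pairs of unit cubes matter.
The same effect is behind the approximation of convex bodies by polytopes in \cite{Du74,BrIv75}.
This count does not yet give an algorithm, because one node may interact with all cubes of exponents and conversely.
Nor is it enough to remove the negligible pairs from a butterfly scheme on cubes, as Example \ref{ex:butterfly} shows for $d=2$.

In Section \ref{sect:real}, we therefore group the nodes, and likewise the exponents, into clusters, each of which interacts only with the cubes in one ellipsoid.
The ellipsoids depend on the coefficients and may have any orientation, but their volumes add up to $\OO(V)$.
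This part adapts the economic cap covering \cite{EwLaRo70,BaLa88}, and we construct the covering within the bound \eqref{eq:cost}.
In Section \ref{sect:exp}, the Hadamard product technique of \cite{KuMe16} is applied to each cluster.
Section \ref{sect:examples} contains special cases and shows that $V$ is the correct worst case number of degrees of freedom when nodes and conjugate exponents range over a common convex set.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sect:pre}
The dimension $d$ is fixed, $n:=2d$, and all implied constants depend only on $d$.
An operation is an arithmetic operation or a comparison of real numbers, a rounding to an integer, an array access, or an evaluation of $\sqrt{\cdot}$, $\exp$, $\log$, $\sin$, or $\cos$.
We write $|X|$ for the volume of $X\subset\R^n$ and $B$ for the closed Euclidean unit ball.
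The letter $E$ always denotes an ellipsoid $TB$ centered at the origin, which is stored as the invertible matrix $T$.

We use two elementary facts.
First, if a translate of $E$ lies in a translate of $E'$, then $E\subset E'$, as one sees by taking difference sets.
Second, an ellipsoid $D$ that contains a ball of fixed radius contains $\OO(|D|)$ points of a cubic grid of fixed mesh size.
The same bound holds for the projections of $D$ onto coordinate subspaces.
Hence these grid points can be listed, one coordinate after the other, in $\OO(|D|)$ operations.

For an orthogonal matrix $J\in\R^{n\times n}$ and positive integers $r_1,\hdots,r_n$, let
\begin{equation*}
 [y,\xi]:=\ip{y}{\xi}+\ii\ip{y}{J\xi},\qquad U:=\prod_{\nu=1}^n[-r_\nu,r_\nu],\qquad r^2:=\sum_{\nu=1}^n r_\nu^2.
\end{equation*}
Note that $B\subset U$, $|U|\ge4$, and $\log r=\OO(\log|U|)$.

\begin{lemma}\label{lem:normal}
 With $\OO(N+M)$ operations, one finds $J$ and $U$ as above, points $y_j,\xi_k\in U$, and numbers $b_j,b_k'\in\C$ such that $|U|=\OO(V)$ and
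 \begin{equation*}
  \lambda_k\cdot z_j=b_j+b_k'+[y_j,\xi_k]\quad\text{for all } j,k.
 \end{equation*}
\end{lemma}
\begin{proof}
 Identify $\C^d$ with $\R^n$ and let $J$ be the multiplication by $\ii$, so that $\lambda\cdot z=[z,\bar\lambda]$.
 Set $y_j:=z_j-z_1$, $\xi_k:=\bar\lambda_k-\bar\lambda_1$, $b_j:=\lambda_1\cdot z_j$, and $b_k':=(\lambda_k-\lambda_1)\cdot z_1$.
 The origin and all points $y_j,\xi_k$ lie in one translate of the convex hull in \eqref{eq:V}.

 Apply the Gram-Schmidt process with pivoting to these points, i.e., always select a point of largest distance to the span of those selected before.
 Let $\rho_1\ge\hdots\ge\rho_n\ge0$ be these distances.
 In the resulting orthonormal basis, completed if necessary, the $\nu$-th coordinate of every point has modulus at most $\rho_\nu$.
 We use this basis and $r_\nu:=\max(1,\lceil\rho_\nu\rceil)$.
 If exactly $\ell$ of the $\rho_\nu$ exceed one, the origin and the first $\ell$ selected points span a simplex of $\ell$-dimensional volume $\rho_1\cdots\rho_\ell/\ell!$.
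 Adding the unit ball of the orthogonal complement shows $\rho_1\cdots\rho_\ell=\OO(V)$.
\qquad\end{proof}

We say that a matrix $\zb{\tilde K}$ approximates $\zb K$ with \emph{relative error} $\eta$ if $|\tilde K_{jk}-K_{jk}|\le\eta|K_{jk}|$ for all $j,k$.
In particular, zero entries are preserved.

\begin{lemma}\label{lem:taylor}
 Let $\ell\le2n$, $h\ge1$, and let $u_{j\nu},v_{k\nu}\in\C$ satisfy $|u_{j\nu}v_{k\nu}|=\OO(h)$.
 Then the matrix $\zb K=(\exp\sum_{\nu=1}^\ell u_{j\nu}v_{k\nu})_{j,k}$ is approximated with relative error $\e^{-h}$ by a sum $\zb{\tilde K}=\sum_\alpha\zb l_\alpha(\zb l_\alpha')^\top$ of $\OO(h^\ell)$ terms.
 These are computed with $\OO(h^\ell)$ operations per row and per column.
\end{lemma}
\begin{proof}
 For $|w|\le Ch$ and $q\ge\e^2Ch$, we have
 \begin{equation*}
  \Big|\e^w-\sum_{p<q}\frac{w^p}{p!}\Big|\le\e^{|w|}\Big(\frac{\e|w|}{q}\Big)^q\le\e^{2Ch-q}|\e^w|.
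 \end{equation*}
 Choose such a $q=\OO(h)$ with $\e^{2Ch-q}\le\e^{-h}/(2\ell)$, and multiply the $\ell$ expansions for $w=u_{j\nu}v_{k\nu}$.
\qquad\end{proof}

As in \cite[Sect.~4]{KuMe16}, such expansions are used in Hadamard products, denoted by $\odot$, through the identity
\begin{equation}\label{eq:hadamard}
 (\zb A\odot\zb{\tilde K})\zb g=\sum_\alpha\zb l_\alpha\odot\zb A(\zb l_\alpha'\odot\zb g).
\end{equation}
Finally, we have to locate sublevel sets of a convex function from inexact values.
The next lemma is in the spirit of the ellipsoid method \cite{GrLoSc88} and is proved in the appendix.
We set $\kappa:=3n(n+2)$.

\begin{lemma}\label{lem:sublevel}
 Let $W\subset\R^n$ be a compact box with nonempty interior, and let $\psi:W\to\R$ be continuous and convex with a known bound $\max\psi-\min\psi\le\Theta$.
 Suppose that $\psi$ can be evaluated with error at most $h>0$, and let $S_t:=\{u\in W:\psi(u)\le\min\psi+t\}$.
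 In $\OO(\log(2+\Theta/h))$ rounds, each consisting of $\OO(1)$ evaluations and operations, one finds $\min\psi$ up to an error $2h$, and an ellipsoid $c+E$ with
 \begin{equation}\label{eq:sandwich}
  S_h\subset c+\kappa E,\qquad c+E\subset S_{6h}.
 \end{equation}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Decomposition of the real exponential kernel}\label{sect:real}
This section concerns only the moduli $\e^{a_k+\ip{y}{\xi_k}}$ of the terms, where $a_k\in\R$ and $\xi_k\in U$, $k=1,\hdots,N$, are arbitrary.
For $y\in U$, let
\begin{equation*}
 \phi(y):=\max_k\left(a_k+\ip{y}{\xi_k}\right),\qquad g_k(y):=\phi(y)-a_k-\ip{y}{\xi_k}\ge0.
\end{equation*}
Thus the $k$-th term is $\e^{-g_k(y)}$ times the largest one.
We work with the Moreau envelope of $\phi$ and its complement,
\begin{equation*}
 F(u):=\min_{y\in U}\left(\phi(y)+\tfrac12|u-y|^2\right),\qquad G(u):=\tfrac12|u|^2-F(u),\qquad u\in\R^n.
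\end{equation*}
Let $\prox(u)$ denote the unique minimizer.
By \cite{Mo65}, both functions are convex and differentiable, and their gradients $\nabla F(u)=u-\prox(u)$ and $\nabla G(u)=\prox(u)$ are $1$-Lipschitz.

\begin{definition}\label{def:regular}
 A convex function $H:\R^n\to\R$ is \emph{regular} if it has a $1$-Lipschitz gradient and every $p\in U$ equals $\nabla H(u_p)$ for some $u_p\in2U$.
 In this case, we define
 \begin{equation*}
  H_p(u):=H(u)-\ip{p}{u}-\min_{v\in\R^n}\left(H(v)-\ip{p}{v}\right),\qquad S^H_h(p):=\{u\in3U:H_p(u)\le h\}.
 \end{equation*}
\end{definition}

We have $0\le H_p(u)\le\frac12|u-u_p|^2$.
Together with convexity, this gives
\begin{equation}\label{eq:scale}
 u_p+B\subset S_h^H(p),\qquad u_p+\tfrac1t\left(S^H_{th}(p)-u_p\right)\subset S^H_h(p),\qquad h,t\ge1.
\end{equation}
The following lemma shows that, whenever the $k$-th term matters at $y$, the points near $y+\xi_k$ belong both to a set that depends only on $\xi_k$ and to a set that depends only on $y$.

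\begin{lemma}\label{lem:gap}
 The functions $F$ and $G$ are regular. For all $y\in U$, $u\in\R^n$, and $k$, we have
 \begin{equation}\label{eq:gap}
  F_{\xi_k}(u)+G_y(u)\le g_k(y)+\tfrac12|u-y-\xi_k|^2.
 \end{equation}
\end{lemma}
\begin{proof}
 If $y$ minimizes $\phi-\ip{\cdot}{\xi}$ on $U$, then $\prox(y+\xi)=y$, and hence $\nabla F(y+\xi)=\xi$ and $\nabla G(y+\xi)=y$.
 For given $\xi\in U$, such a $y$ exists by compactness.
 For given $y\in U$, we can take $\xi=\xi_k$ with $g_k(y)=0$.
 This proves regularity.

 Let $\alpha_k(u):=a_k+\ip{\xi_k}{u}-\frac12|\xi_k|^2$, which is the minimum of $a_k+\ip{y}{\xi_k}+\frac12|u-y|^2$ over $y\in\R^n$.
 For $y\in U$, the two functions
 \begin{equation*}
  u\mapsto F(u)-\alpha_k(u)\quad\text{and}\quad u\mapsto\phi(y)+\tfrac12|u-y|^2-F(u)
 \end{equation*}
 are therefore nonnegative.
 They differ by constants from $F_{\xi_k}$ and $G_y$, respectively, whose minima are zero, so they are upper bounds for these.
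 Their sum is
 \begin{equation}\label{eq:square}
  \phi(y)+\tfrac12|u-y|^2-\alpha_k(u)=g_k(y)+\tfrac12|u-y-\xi_k|^2,
 \end{equation}
 and \eqref{eq:gap} follows.
\qquad\end{proof}

Next, we merge similar sets $S_h^H(p)$.
The comparison \eqref{eq:compare} below is a version of the basic property of Macbeath regions in \cite{EwLaRo70}.

\begin{lemma}\label{lem:cluster}
 Let $h\ge1$ and let $H$ be regular.
 Suppose that $H$ can be evaluated on $3U$ with error at most $h$ in $\OO(1)$ operations.
 Given $p_1,\hdots,p_M\in U$, one computes with $\OO(M\log|U|+|U|)$ operations a partition of $\{1,\hdots,M\}$ into clusters $I$, and ellipsoids $c_I+E_I$ with $B\subset E_I$, such that
 \begin{romannum}
  \item $S^H_h(p_j)\subset c_I+E_I$ for all $j\in I$,
  \item $|\ip{p_i-p_j}{v}|\le h/32$ for all $i,j\in I$ and $v\in E_I$,
  \item $\sum_I|E_I|=\OO(|U|)$.
 \end{romannum}
\end{lemma}
\begin{proof}
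 We omit the superscript $H$.
 Since $H_{p_j}=\OO(r^2)$ on $3U$, Lemma \ref{lem:sublevel} applied to $H-\ip{p_j}{\cdot}$ yields, in $\OO(\log|U|)$ operations for each $j$, an ellipsoid with
 \begin{equation*}
  S_h(p_j)\subset c_j+\kappa E_j,\qquad c_j+E_j\subset S_{6h}(p_j)\subset 3U.
 \end{equation*}
 By \eqref{eq:scale}, we have $B\subset\kappa E_j$.
 Set $\gamma:=48\kappa$.
 We claim that if $c_i+\frac12E_i$ and $c_j+\frac12E_j$ have a common point $u$, then
 \begin{equation}\label{eq:compare}
  |\ip{p_i-p_j}{v}|\le24h\quad\text{for } v\in E_i,\qquad E_i\subset\gamma E_j.
 \end{equation}
 By symmetry, the same then holds with $i$ and $j$ exchanged.

 Indeed, $u+\frac12E_i\subset S_{6h}(p_i)$.
 The function $H_{p_j}-H_{p_i}$ is affine with gradient $p_i-p_j$.
 It is at least $-6h$ on $u+\frac12E_i$ and at most $6h$ at the center $u$.
 Hence it differs from its value at $u$ by at most $12h$ on this ellipsoid, which is the first assertion.
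 It follows that $H_{p_j}\le6h+6h+12h$ on $u+\frac12E_i$.
 By \eqref{eq:scale} with $t=24$, a translate of $\frac1{48}E_i$ lies in $S_h(p_j)\subset c_j+\kappa E_j$, which gives the second assertion.

 Now take a cubic grid whose cells have diameter $1/(8\kappa)$, and an array of initially empty labels for its $\OO(|U|)$ points in $3U$.
 Let $m_j$ be a grid point nearest to $c_j$, so that $m_j-c_j\in\frac18E_i$ for every $i$.
 We process $j=1,\hdots,M$ in turn.
 If $m_j$ carries a label $i$, then $j$ joins the cluster of $i$.
 Otherwise, $j$ becomes the leader of a new cluster, and all grid points in $c_j+\frac12E_j$ receive the label $j$.
 Older labels may be overwritten.

 With a leader $i$, we associate the ellipsoid $c_i+\gamma'E_i$, where $\gamma':=(\kappa+1)\gamma$.
 If $j$ has joined $i$, then $m_j$ is a common point as required for \eqref{eq:compare}, and
 \begin{equation*}
  S_h(p_j)\subset m_j+(\kappa+\tfrac18)E_j\subset c_i+\left(\tfrac12+(\kappa+\tfrac18)\gamma\right)E_i\subset c_i+\gamma'E_i.
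 \end{equation*}
 The last set also contains $S_h(p_i)$, which proves (i).

 Let $\sigma:=1/(4+4\gamma)$.
 Suppose that $c_i+\sigma E_i$ and $c_j+\sigma E_j$ meet for two leaders $i<j$.
 Then $E_j\subset\gamma E_i$, hence $c_j\in c_i+\frac14E_i$ and $m_j\in c_i+\frac12E_i$.
 So $m_j$ already carried a label when $j$ was processed, a contradiction.
 The ellipsoids $c_i+\sigma E_i$ of the leaders are thus disjoint subsets of $3U$.
 This proves (iii), and it bounds the cost of all labeling by $\OO(|U|)$.

 Finally, consider the Euclidean norm $p\mapsto\max_{v\in\gamma'E_i}|\ip{p}{v}|$.
 By \eqref{eq:compare}, the points of the cluster of $i$ lie in a ball of radius $24\gamma'h$ for this norm.
 We cover the ball by $\OO(1)$ cubes of diameter $h/32$ and split the cluster accordingly, keeping the same ellipsoid for all parts.
 This gives (ii) and preserves (i) and (iii).
\qquad\end{proof}

It remains to evaluate $F$, and computing $|U|$ values directly would cost $N|U|$ operations.
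We call values at the integer points of $3U$ a \emph{table of accuracy $h$} if their piecewise multilinear interpolant differs from $F$ by at most $h$ on $3U$.
Such a table lets us evaluate both $F$ and $G$ as required in Lemma \ref{lem:cluster}.
We now show that the resulting clusters can in turn be used to improve the table.

\begin{lemma}\label{lem:batch}
 Given a table of accuracy $h\ge2n$ and points $y_1,\hdots,y_M\in U$, one computes all $\phi(y_j)$ with error at most $h/8$ in $\OO((N+M)\log|U|+|U|)$ operations.
\end{lemma}
\begin{proof}
 Apply Lemma \ref{lem:cluster} to $F$ and the $\xi_k$, and to $G$ and the $y_j$.
 Denote the ellipsoid of the cluster of $\xi_k$ by $D_k$ and that of the cluster of $y_j$ by $D_j'$.
 With $m$ ranging over $\Z^n\cap2U$ and $\max\emptyset:=-\infty$, define
 \begin{equation*}
  \beta(m):=\max_{k:\,m\in D_k}\alpha_k(m),\qquad \phi_j:=\max_{m\in D_j'}\left(\beta(m)-\tfrac12|m-y_j|^2\right).
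 \end{equation*}
 Equation \eqref{eq:square} shows $\phi_j\le\phi(y_j)$.
 Conversely, choose $k$ with $g_k(y_j)=0$ and an integer point $m$ nearest to $y_j+\xi_k$.
 Then $m\in2U$ and $\frac12|m-y_j-\xi_k|^2\le n/8\le h$.
 Thus $m\in D_k\cap D_j'$ by \eqref{eq:gap} and (i), and \eqref{eq:square} gives $\phi_j\ge\phi(y_j)-n/8$.

 Let $I$ be a cluster of exponents and fix $i\in I$.
 For $m\in c_I+E_I$, property (ii) shows that $\max_{k\in I}\alpha_k(m)$ differs by at most $h/32$ from
 \begin{equation*}
  \max_{k\in I}\alpha_k(c_I)+\ip{\xi_i}{m-c_I}.
 \end{equation*}
 One pass through each cluster and one through the integer points of its ellipsoid therefore give all $\beta(m)$ with error $h/32$.
 For a cluster $I$ of nodes, write
 \begin{equation*}
  -\tfrac12|m-y_j|^2=-\tfrac12|m|^2+\ip{y_j}{m-c_I}+\left(\ip{y_j}{c_I}-\tfrac12|y_j|^2\right).
 \end{equation*}
 In the middle term, we replace $y_j$ by one fixed node of the cluster, at the price of another error $h/32$.
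 The maximum over $m$ then has to be computed only once for the cluster.
 By (iii), both steps take $\OO(N+M+|U|)$ operations.
 The total error is at most $h/16+n/8\le h/8$.
\qquad\end{proof}

\begin{theorem}\label{thm:table}
 For arbitrary $a_k\in\R$ and $\xi_k\in U$, $k=1,\hdots,N$, a table of accuracy $2n$ can be computed in $\OO((N+|U|)\log^3|U|)$ operations.
\end{theorem}
\begin{proof}
 Since $\alpha_k(u)\le F(u)\le\phi(0)+\frac12|u|^2$ for all $k$, the constant $\phi(0)=\max_ka_k$ is a table of accuracy $5r^2$.
 We start from the smallest $h=2^\ell n\ge5r^2$ with $\ell\ge1$ and show how to pass from accuracy $h\ge2n$ to accuracy $h/2$.

 For every $m\in\Z^n\cap3U$, the number $F(m)$ is the minimum of the convex function $y\mapsto\phi(y)+\frac12|m-y|^2$, which varies by $\OO(r^2)$ on $U$.
 We run the procedure of Lemma \ref{lem:sublevel} for all these functions simultaneously.
 Each of its $\OO(\log|U|)$ rounds asks for $\OO(|U|)$ values of $\phi$, and Lemma \ref{lem:batch} supplies them with error $h/8$.
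 After $\OO((N+|U|)\log^2|U|)$ operations, we know all $F(m)$ with error $h/4$.

 Multilinear interpolation at $u$ uses weights $\theta_m\ge0$ with $\sum\theta_m=1$ and $\sum\theta_mm=u$.
 As $\nabla F$ is $1$-Lipschitz, it adds an error of at most $\frac12\sum\theta_m|m-u|^2\le n/8\le h/4$.
 The new table thus has accuracy $h/2$, and $\OO(\log|U|)$ such steps suffice.
\qquad\end{proof}

Together with Lemma \ref{lem:batch}, this evaluates a maximum of $N$ affine functions with slopes in $U$ at $M$ points of $U$, up to a bounded additive error, in $\OO((N+M+|U|)\log^3|U|)$ operations.
Closely related problems on polytope approximation are solved in \cite{ArFoMo17,Ch18}.
The method of \cite{ArFoMo17} also rests on Macbeath regions and on alternating between two constructions.
In our notation, it loses an arbitrarily small power of $r$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
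\section{Evaluation of exponential sums with complex nodes and exponents}\label{sect:exp}
We now include the oscillatory factor and begin with a single cluster.
Property (ii) makes the real part of the kernel a low rank matrix.
The imaginary part is a nonequispaced Fourier matrix, which we reduce to FFTs by a local expansion as in \cite{AnDa96,RuTo18}.

\begin{lemma}\label{lem:block}
 Let $h\ge1$, $B\subset E$, and $v_1,\hdots,v_{N'}\in E$.
 Let $x_1,\hdots,x_{M'}\in\sqrt nB$ satisfy $|\ip{x_j-x_1}{v}|\le h$ for all $j$ and all $v\in E$.
 Then the matrix $(\e^{[x_j,v_k]})_{j,k}$ has an approximation with relative error $\e^{-h}$ which, as well as its transpose, can be set up and applied in
 \begin{equation*}
  \OO\left(h^{2n}\left(M'+N'+|E|\log(2+|E|)\right)\right)
 \end{equation*}
 operations.
\end{lemma}
\begin{proof}
 Write $E=TB$ and apply the Gram-Schmidt process with pivoting to the columns of $T$.
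 We obtain orthonormal coordinates in which the entries of the $\nu$-th row of $T$ are bounded by $\rho_\nu$, where $\rho_1\cdots\rho_n=|\det T|$.
 The $\nu$-th coordinate is then bounded by $\sqrt n\rho_\nu$ on $E$, and $\sqrt n\rho_\nu\ge1$ because $B\subset E$.
 Let $L_\nu$ be the smallest power of two with $L_\nu\ge\sqrt n\rho_\nu$, so that $L_1\cdots L_n=\OO(|E|)$.

 In these coordinates, we round
 \begin{align*}
  J^\top x_j&=\omega_j+\tau_j, & \omega_{j\nu}&\in\tfrac{2\pi}{L_\nu}\Z, & |\tau_{j\nu}|&\le\tfrac{\pi}{L_\nu},\\
  v_k&=\mu_k+\delta_k, & \mu_{k\nu}&\in\Z, & |\delta_{k\nu}|&\le\tfrac12,
 \end{align*}
 and obtain
 \begin{equation*}
  [x_j,v_k]=\ip{x_1}{v_k}+\ii\ip{\omega_j}{\mu_k}+\left(T^\top(x_j-x_1+\ii\tau_j)\right)\cdot\left(T^{-1}v_k\right)+\ii\,\omega_j\cdot\delta_k.
 \end{equation*}
 The first term is a scaling of the columns.
 The second gives the matrix $\zb A:=(\e^{\ii\ip{\omega_j}{\mu_k}})_{j,k}$.
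 It is applied exactly by adding the inputs whose $\mu_k$ agree modulo $(L_1,\hdots,L_n)$, computing one FFT of size $L_1\times\hdots\times L_n$, and reading off the results.
 The same holds for $\zb A^\top$.

 Since $|T^\top p|=\max_{v\in E}\ip{p}{v}$ for $p\in\R^n$, we have $|T^\top(x_j-x_1)|\le h$ and $|T^\top\tau_j|\le n\pi$.
 Moreover, $|T^{-1}v_k|\le1$ and $|\omega_{j\nu}|\le\sqrt n+\pi$.
 The last two terms are thus a sum of $2n$ products of size $\OO(h)$, and the assertion follows from Lemma \ref{lem:taylor} and \eqref{eq:hadamard}.
\qquad\end{proof}

\begin{theorem}\label{thm:main}
 Let $d$ be fixed, $\varepsilon\in(0,\frac12]$, and $z_1,\hdots,z_M,\lambda_1,\hdots,\lambda_N\in\C^d$.
 Let $V$ be given by \eqref{eq:V} and $\zb C:=(\e^{\lambda_k\cdot z_j})_{j,k}$.
 For any weights $w_1,\hdots,w_N>0$, there is a matrix $\zb{\tilde C}$, depending on the weights, with
 \begin{equation}\label{eq:entry}
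  w_k\,|C_{jk}-\tilde C_{jk}|\le\varepsilon\max_{l}w_l|C_{jl}|\quad\text{for all } j,k.
 \end{equation}
 Its rank is $\OO(V\log^{4d}\frac1\varepsilon)$.
 This matrix and its transpose can be set up and applied to a vector deterministically in $\OO((N+M+V)\log^{8d+1}\frac V\varepsilon)$ operations.

 In particular, for any $\zb{\hat f}\in\C^N$, Algorithm \ref{alg:main} achieves the error estimate \eqref{eq:goal} with the number of operations given in \eqref{eq:cost}.
\end{theorem}
\begin{proof}
 The estimate \eqref{eq:entry} is invariant under a scaling of the rows, and a scaling of the columns can be absorbed in the weights.
 By Lemma \ref{lem:normal}, we may thus assume $C_{jk}=\e^{[y_j,\xi_k]}$ with $y_j,\xi_k\in U$ and $|U|=\OO(V)$.
 We use the notation of Section \ref{sect:real} for $a_k:=\log w_k$, so that
 \begin{equation}\label{eq:modulus}
  w_k|C_{jk}|=\e^{-g_k(y_j)}\max_lw_l|C_{jl}|.
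 \end{equation}
 Set $h:=2n+\log\frac1\varepsilon$.
 We compute the table of Theorem \ref{thm:table} and apply Lemma \ref{lem:cluster} with this $h$ to $F$ and the $\xi_k$, and to $G$ and the $y_j$.
 As before, $D_k$ and $D_j'$ denote the ellipsoids of the clusters of $\xi_k$ and $y_j$.

 \emph{Factorization.}
 Let $s_j,t_k\in\Z^n\cap U$ be integer points nearest to $y_j$ and $\xi_k$. Then
 \begin{equation}\label{eq:split}
  [y_j,\xi_k]=[y_j-s_j,t_k]+[s_j,\xi_k]+[y_j-s_j,\xi_k-t_k].
 \end{equation}
 We define $\zb K:=(\e^{[y_j-s_j,\xi_k-t_k]})_{j,k}$ and, for pairs $(s,t)\in(\Z^n\cap U)^2$,
 \begin{align*}
  P_{j,(s,t)}&:=\begin{cases}\e^{[y_j-s,t]}&\text{if } s=s_j\text{ and } s+t\in D_j',\\ 0&\text{otherwise,}\end{cases}\\
  Q_{(s,t),k}&:=\begin{cases}\e^{[s,\xi_k]}&\text{if } t=t_k\text{ and } s+t\in D_k,\\ 0&\text{otherwise.}\end{cases}
 \end{align*}
 Only the pair $(s_j,t_k)$ can contribute to $(\zb P\zb Q)_{jk}$.
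 By \eqref{eq:split}, the entry $(j,k)$ of $(\zb P\zb Q)\odot\zb K$ equals $C_{jk}$ if $s_j+t_k\in D_j'\cap D_k$, and it is zero otherwise.
 The point $s_j+t_k$ lies in $2U$ and within distance $\sqrt n$ of $y_j+\xi_k$.
 In the second case, \eqref{eq:gap} and Lemma \ref{lem:cluster}(i) therefore imply
 \begin{equation}\label{eq:small}
  g_k(y_j)>h-\tfrac n2>\log\tfrac1\varepsilon.
 \end{equation}

 \emph{The factors $\zb P$ and $\zb Q$.}
 Consider a cluster $I$ of nodes.
 Since $B\subset E_I$, its nodes have mutual distances at most $h/32$ by Lemma \ref{lem:cluster}(ii).
 Hence $s_j$ takes $\OO(h^n)$ values on $I$.
 For each such value $s$, the rows $j\in I$ with $s_j=s$ form a block of $\zb P$.
 Its $\OO(|E_I|)$ nonzero columns are the pairs $(s,t)$ with $v:=s+t-c_I\in E_I$, and its entries are
 \begin{equation*}
  \e^{[x_j,c_I-s]}\,\e^{[x_j,v]},\qquad x_j:=y_j-s.
 \end{equation*}
 Up to a scaling of the rows, this is a matrix as in Lemma \ref{lem:block}.
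 Likewise, a cluster $I$ of exponents gives $\OO(h^n)$ blocks of $\zb Q$, one for each value $t$ of $t_k$, with entries
 \begin{equation*}
  \e^{[s,t]}\,\e^{[v,x_k]}\,\e^{[c_I-t,x_k]},\qquad x_k:=\xi_k-t,\quad v:=s+t-c_I\in E_I.
 \end{equation*}
 Up to diagonal scalings, this is the transpose of a matrix as in Lemma \ref{lem:block}, with $J^\top$ in place of $J$.

 By Lemma \ref{lem:cluster}(iii), the volumes of the ellipsoids, summed over all blocks, amount to $\OO(h^n|U|)$.
 In particular, only $\OO(h^n|U|)$ pairs $(s,t)$ occur, counted with multiplicity.
 We list these pairs, identify equal ones by a bucket sort on $s$ and $t$, and store no others.
 Lemma \ref{lem:block} now yields approximations $\zb{\tilde P}$ and $\zb{\tilde Q}$ with relative error $\e^{-h}$.
 They and their transposes are set up and applied in
 \begin{equation}\label{eq:PQ}
  \OO\left(h^{2n}(N+M)+h^{3n}|U|\log|U|\right)
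 \end{equation}
 operations.

 \emph{Error and cost.}
 The exponent in $\zb K$ is a sum of $n$ bounded products of a number depending on $j$ and a number depending on $k$.
 Lemma \ref{lem:taylor} gives an approximation $\zb{\tilde K}$ with $\OO(h^n)$ terms and relative error $\e^{-h}$.
 We set
 \begin{equation*}
  \zb{\tilde C}:=(\zb{\tilde P}\zb{\tilde Q})\odot\zb{\tilde K}.
 \end{equation*}
 If $s_j+t_k\in D_j'\cap D_k$, then $\tilde C_{jk}$ is a product of three approximate entries, and
 \begin{equation*}
  |C_{jk}-\tilde C_{jk}|\le\left((1+\e^{-h})^3-1\right)|C_{jk}|\le7\e^{-h}|C_{jk}|\le\varepsilon|C_{jk}|.
 \end{equation*}
 Otherwise $\tilde C_{jk}=0$, and we use \eqref{eq:modulus} and \eqref{eq:small}.
 This proves \eqref{eq:entry}.

 The product $\zb{\tilde P}\zb{\tilde Q}$ has rank $\OO(h^n|U|)$, so $\zb{\tilde C}$ has rank $\OO(h^{2n}|U|)$.
 By \eqref{eq:hadamard}, a multiplication with $\zb{\tilde C}$ or its transpose costs $\OO(h^n)$ times \eqref{eq:PQ}.
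 The table and the clusters add $\OO((N+M+|U|)\log^3|U|)$ operations.
 Since $4n+1=8d+1$, the stated bound follows.

 For the last assertion, remove the vanishing coefficients, choose $w_k:=|\hat f_k|$, replace $\varepsilon$ by $\varepsilon/N$, and sum \eqref{eq:entry} over $k$.
\qquad\end{proof}

\begin{algorithm}[ht]
 \caption{Evaluation of exponential sums in $\C^d$}
 \label{alg:main}
 \begin{algorithmic}
  \Require $\varepsilon\in(0,\frac12]$, nodes $z_j\in\C^d$, exponents $\lambda_k\in\C^d$, coefficients $\hat f_k\in\C$
  \Ensure $\zb{\tilde f}\in\C^M$ satisfying \eqref{eq:goal}
  \vspace{1ex}
  \State remove all terms with $\hat f_k=0$, and return $\zb 0$ if none is left
  \State compute $U,J,y_j,\xi_k,b_j,b_k'$ \Comment{Lemma \ref{lem:normal}}
  \State $\zb{\hat g}=(\e^{b_k'}\hat f_k)_k$, \; $a_k=\log|\hat g_k|$, \; $h=2n+\log(N/\varepsilon)$
  \State compute a table of accuracy $2n$ for $F$ \Comment{Theorem \ref{thm:table}}
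  \State cluster the $\xi_k$ using $F$ and the $y_j$ using $G$ \Comment{Lemma \ref{lem:cluster}}
  \State set up the blocks of $\zb{\tilde P}$ and $\zb{\tilde Q}$ \Comment{Lemma \ref{lem:block}}
  \State expand $\zb{\tilde K}=\sum_\alpha\zb l_\alpha(\zb l'_\alpha)^\top$ \Comment{Lemma \ref{lem:taylor}}
  \State $\zb{\tilde f}=(\e^{b_j})_j\odot\sum_\alpha\zb l_\alpha\odot\zb{\tilde P}\zb{\tilde Q}(\zb l_\alpha'\odot\zb{\hat g})$
 \end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:rounding}
 {\rm
 The expansions involve cancellation, but only of a limited number of digits.
 Suppose that the setup has been done and that all multipliers are rounded to a floating point format with unit roundoff $\eta$ and unrestricted exponent.
 The last line of Algorithm \ref{alg:main} is a linear circuit of depth $\Delta\le(N+V)h^{\OO(1)}$.
 In the standard model of complex arithmetic \cite[Sect.~3.6]{Hi02}, rounding multiplies the weight of each path by $1+\OO(\Delta\eta)$, as long as $\Delta\eta\le1$.
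 A radix-2 FFT joins each input to each output by one path, whose weight has modulus one.
 The moduli of the Taylor terms of $\e^w$ add up to at most $\e^{2|w|}|\e^w|$.
 Hence the moduli of the weights of all paths from $k$ to $j$ add up to at most $\e^{\OO(h)}|C_{jk}|$.
 A mantissa of $\OO(\log\frac{NV}\varepsilon)$ bits in this line therefore preserves \eqref{eq:goal} with $2\varepsilon$ in place of $\varepsilon$.
 We do not analyze rounding errors in the setup.
 }
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Special cases and sharpness}\label{sect:examples}
The sums \eqref{eq:sum} do not change under $z\mapsto Az$, $\lambda\mapsto A^{-\top}\lambda$ for invertible $A\in\C^{d\times d}$, and we may use this freedom to reduce $V$.

\begin{corollary}\label{cor:cases}
 Let $d$ be fixed, $\varepsilon\in(0,\frac12]$, and $R,R_1,\hdots,R_d\ge1$.
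 For arbitrary coefficients, the error estimate \eqref{eq:goal} is achieved with the number of operations in \eqref{eq:cost}, where $V$ may be replaced by
 \begin{romannum}
  \item $R_1\cdots R_d$, if $|\lambda_{k\nu}z_{j\nu}|\le R_\nu$ for all $j,k,\nu$,
  \item $\sqrt{R_1\cdots R_d}$, if in addition all nodes and exponents are real,
  \item $R^d$, for generalized polynomials $\sum_k\hat f_k\zeta^{\lambda_k}$ with $\lambda_k\in[0,R]^d$, at nodes $\zeta_j\in\C^d$ that satisfy $\e^{-R}\le|\zeta_{j\nu}|\le\e^R$ and are given in polar form with arguments in $[-\pi,\pi]$.
 \end{romannum}
\end{corollary}
\begin{proof}
 In cases (i) and (ii), a positive diagonal matrix $A$ achieves $|z_{j\nu}|,|\lambda_{k\nu}|\le\sqrt{R_\nu}$.
 Then $V\le\prod_\nu\pi(2\sqrt{R_\nu}+1)^2$, and $V\le\prod_\nu2(4\sqrt{R_\nu}+2)$ for real data.
 In case (iii), the coordinates of $z_j:=\log\zeta_j$ lie in $[-R,R]+\ii[-\pi,\pi]$, so that $V\le(3R+2)^d(2\pi+2)^d$.
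\qquad\end{proof}

The product in (i) is the usual space-bandwidth product of the nonequispaced FFT.
For a dense polynomial, the cost in (iii) is nearly linear in the number of coefficients and nodes.
On the stated range of nodes, this carries the error estimate of \cite{ImMo23} over to several variables and to real exponents.
We note that \cite{ImMo23} counts bit operations and has a better dependence on the precision.

If all $z_j$ and $\bar\lambda_k$ lie in a convex set $Z$, then $V\le|2Z+\D^d|$.
For every such set, the resulting rank bound in Theorem \ref{thm:main} is attained up to its logarithmic factor.

\begin{proposition}\label{prop:rank}
 There is a constant $c_d>0$ with the following property.
 For every nonempty compact convex set $Z\subset\C^d$, there are $N=M\ge c_d|2Z+\D^d|$ points $z_k=\bar\lambda_k\in Z$ and weights $w_k$ such that every matrix $\zb{\tilde C}$ satisfying \eqref{eq:entry} with $\varepsilon\le1/(4N)$ has rank $N$.
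\end{proposition}
\begin{proof}
 Choose $\rho=\rho(d)$ so large that $\sum_{k\ne j}\e^{-|z_j-z_k|^2/2}\le\frac12$ for every $\rho$-separated set, and let $z_1,\hdots,z_N$ be a maximal $\rho$-separated subset of $Z$.
 The balls of radius $2\rho+\sqrt d$ around the points $2z_k$ cover $2Z+\D^d$, which gives the bound on $N$.
 For $w_k:=\e^{-|z_k|^2/2}$, we have $w_jw_k|C_{jk}|=\e^{-|z_j-z_k|^2/2}$.
 By \eqref{eq:entry}, the entries of $(w_jw_k\tilde C_{jk})_{j,k}$ and $(w_jw_kC_{jk})_{j,k}$ differ by at most $1/(4N)$.
 Hence the former matrix is strictly diagonally dominant.
\qquad\end{proof}

This is a statement on ranks, and we claim no lower bound on the number of operations when $N+M$ is much smaller than $V$.
Our last example explains why the clusters are not cubes.

\begin{example}\label{ex:butterfly}
 {\rm
 Let $d=2$, $\lambda_k=(k,0)$, and $\hat f_k=1$ for $k=1,\hdots,R$.
 As nodes, take a grid of mesh size $R^{-2/3}$ in the intersection of the unit ball with the real hyperplane on which the first coordinate is imaginary.
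 There are of order $R^2$ nodes, and all terms have modulus one, so none is negligible.
 A butterfly scheme on cubes passes through the level that pairs cubes of side $R^{-2/3}$ for the nodes with cubes of side $R^{2/3}$ for the exponents.
 This level has of order $R^{7/3}$ nonempty pairs, whereas Corollary \ref{cor:cases}(i) gives $R^2$ operations up to logarithmic factors.
 }
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary}\label{sect:sum}
In every fixed dimension, exponential sums with arbitrary complex exponents can be evaluated at arbitrary complex nodes within the operation count of a nonequispaced FFT of the same space-bandwidth product, up to logarithmic factors.
The error is small relative to the largest term at each node.
The algorithm passes through a grid in the variable $z+\bar\lambda$ and uses FFTs on two families of ellipsoids, which are determined by the Moreau envelope of the logarithm of the largest term.
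The result is asymptotic: the constants grow quickly with $d$, the exponent $8d+1$ has not been optimized, and we report no numerical experiments.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proof of Lemma \ref{lem:sublevel}}
The procedure compares only differences of values, so we may assume $\min\psi=\psi(u_0)=0$ in its analysis.
We construct ellipsoids satisfying \eqref{eq:sandwich} with $t$ in place of $h$, for $t=2^\ell h,\hdots,2h,h$, where $\ell\ge1$ is minimal with $2^\ell h\ge\Theta$.
For the first value, $S_t=W$, and we take the ellipsoid inscribed in this box.

Suppose that $c+E$ has been found for $2t$, where $t\ge h$.
Then $S_t\subset c+\kappa E$ and $c+E\subset S_{12t}$.
By convexity,
\begin{equation*}
 c'+\tfrac1{12}E\subset S_t\quad\text{for}\quad c':=u_0+\tfrac1{12}(c-u_0).
\end{equation*}
We use coordinates in which $E$ is the unit ball, and take a cubic grid whose cells have diameter $\frac1{24}$.
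Let $\Gamma$ be the set of its $\OO(1)$ points in $W\cap(c+\kappa E)$.
For every $v\in S_t$, the ball of radius $\frac1{24}$ around $\frac12(v+c')$ lies in $S_t$, and it contains all vertices of a cell containing its center.
Therefore
\begin{equation}\label{eq:hull}
 \tfrac12(S_t+c')\subset\conv(\Gamma\cap S_t).
\end{equation}

We evaluate $\psi$ on $\Gamma$, with errors at most $h\le t$.
Since $\Gamma\cap S_t$ is not empty, the smallest computed value $\psi_*$ lies in $[-t,2t]$.
In the last round, this is the required approximation of the minimum.
Let $\Gamma'$ consist of the points whose computed value is at most $\psi_*+3t$.
Then $\Gamma\cap S_t\subset\Gamma'\subset S_{6t}$.

Choose a simplex $\Sigma$ of largest volume with vertices in $\Gamma'$.
It is nondegenerate by \eqref{eq:hull}, and we denote its centroid by $c''$.
As $\Sigma$ is an affine image of a regular simplex, we can write down an ellipsoid with $c''+E''\subset\Sigma\subset c''+nE''$.
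In particular, $c''+E''\subset S_{6t}$.
By maximality, all barycentric coordinates of points of $\Gamma'$ with respect to $\Sigma$ are at least $-1$, and so
\begin{equation*}
 \conv\Gamma'-c''\subset(n+2)(\Sigma-c'')\subset n(n+2)E''.
\end{equation*}
For $v\in S_t$, both $\frac12(v+c')$ and $c'$ belong to $\conv\Gamma'$ by \eqref{eq:hull}. Consequently,
\begin{equation*}
 v-c''=2\left(\tfrac12(v+c')-c''\right)-(c'-c'')\in3n(n+2)E''=\kappa E''.
\end{equation*}
Thus $c''+E''$ is the required ellipsoid for $t$, and the round has used $\OO(1)$ evaluations and operations.
\qquad\endproof

\begin{thebibliography}{99}

\bibitem{AnDa96}
C.~Anderson and M.~D. Dahleh.
\newblock Rapid computation of the discrete {F}ourier transform.
\newblock {\em SIAM J. Sci. Comput.}, 17:913--919, 1996.

\bibitem{An13}
F.~Andersson.
\newblock Algorithms for unequally spaced fast {L}aplace transforms.
\newblock {\em Appl. Comput. Harmon. Anal.}, 35:419--432, 2013.

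\bibitem{ArFoMo17}
S.~Arya, G.~D. da~Fonseca, and D.~M. Mount.
\newblock Near-optimal $\varepsilon$-kernel construction and related problems.
\newblock In {\em Proc. 33rd International Symposium on Computational Geometry}, 2017.

\bibitem{BaLa88}
I.~B\'ar\'any and D.~G. Larman.
\newblock Convex bodies, economic cap coverings, random polytopes.
\newblock {\em Mathematika}, 35:274--291, 1988.

\bibitem{BaMaKl19}
A.~H. Barnett, J.~Magland, and L.~af~Klinteberg.
\newblock A parallel nonuniform fast {F}ourier transform library based on an ``exponential of semicircle'' kernel.
\newblock {\em SIAM J. Sci. Comput.}, 41:C479--C504, 2019.

\bibitem{BrIv75}
E.~M. Bronshtein and L.~D. Ivanov.
\newblock The approximation of convex sets by polyhedra.
\newblock {\em Siberian Math. J.}, 16:852--853, 1975.

\bibitem{CaDeYi09}
E.~Cand{\`e}s, L.~Demanet, and L.~Ying.
\newblock A fast butterfly algorithm for the computation of {F}ourier integral operators.
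\newblock {\em Multiscale Model. Simul.}, 7:1727--1750, 2009.

\bibitem{Ch18}
T.~M. Chan.
\newblock Applications of {C}hebyshev polynomials to low-dimensional computational geometry.
\newblock {\em J. Comput. Geom.}, 9(2):3--20, 2018.

\bibitem{CoTu65}
J.~W. Cooley and J.~W. Tukey.
\newblock An algorithm for the machine calculation of complex {F}ourier series.
\newblock {\em Math. Comp.}, 19:297--301, 1965.

\bibitem{Du74}
R.~M. Dudley.
\newblock Metric entropy of some classes of sets with differentiable boundaries.
\newblock {\em J. Approx. Theory}, 10:227--236, 1974.

\bibitem{DuRo93}
A.~Dutt and V.~Rokhlin.
\newblock Fast {F}ourier transforms for nonequispaced data.
\newblock {\em SIAM J. Sci. Comput.}, 14:1368--1393, 1993.

\bibitem{ElSt98}
B.~Elbel and G.~Steidl.
\newblock Fast {F}ourier transform for nonequispaced data.
\newblock In {\em Approximation Theory IX}, pages 39--46. Vanderbilt University Press, 1998.

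\bibitem{EwLaRo70}
G.~Ewald, D.~G. Larman, and C.~A. Rogers.
\newblock The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in {E}uclidean space.
\newblock {\em Mathematika}, 17:1--20, 1970.

\bibitem{GhEtAl23}
S.~Ghosh, P.~Harsha, S.~Herdade, M.~Kumar, and R.~Saptharishi.
\newblock Fast numerical multivariate multipoint evaluation.
\newblock In {\em Proc. 64th IEEE Symposium on Foundations of Computer Science}, 2023. arXiv:2304.01191.

\bibitem{GrLoSc88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\newblock {\em Geometric Algorithms and Combinatorial Optimization}.
\newblock Springer-Verlag, 1988.

\bibitem{GuEtAl25}
S.~Gupta, B.~Huang, B.~Saha, Y.~Xu, and C.~Ye.
\newblock Subquadratic algorithms and hardness for attention with any temperature.
\newblock arXiv:2505.14840, 2025.

\bibitem{Hi02}
N.~J. Higham.
\newblock {\em Accuracy and Stability of Numerical Algorithms}.
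\newblock SIAM, second edition, 2002.

\bibitem{HuCh26}
Z.~Huang and G.~Chen.
\newblock Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds.
\newblock arXiv:2611.06055, 2026.

\bibitem{ImMo23}
R.~Imbach and G.~Moroz.
\newblock Fast evaluation and root finding for polynomials with floating-point coefficients.
\newblock arXiv:2302.06244, 2023.

\bibitem{KuMe16}
S.~Kunis and I.~Melzer.
\newblock Fast evaluation of real and complex exponential sums.
\newblock arXiv:1606.03255, 2016.

\bibitem{MiBo96}
E.~Michielssen and A.~Boag.
\newblock A multilevel matrix decomposition algorithm for analyzing scattering from large structures.
\newblock {\em IEEE Trans. Antennas and Propagation}, 44:1086--1093, 1996.

\bibitem{Mi62}
G.~J. Minty.
\newblock Monotone (nonlinear) operators in {H}ilbert space.
\newblock {\em Duke Math. J.}, 29:341--346, 1962.

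\bibitem{Mo65}
J.-J. Moreau.
\newblock Proximit\'e et dualit\'e dans un espace hilbertien.
\newblock {\em Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{Mo21}
G.~Moroz.
\newblock New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems.
\newblock In {\em Proc. 62nd IEEE Symposium on Foundations of Computer Science}, 2021.

\bibitem{Ro88}
V.~Rokhlin.
\newblock A fast algorithm for the discrete {L}aplace transformation.
\newblock {\em J. Complexity}, 4:12--32, 1988.

\bibitem{RuTo18}
D.~Ruiz-Antol\'{\i}n and A.~Townsend.
\newblock A nonuniform fast {F}ourier transform based on low rank approximation.
\newblock {\em SIAM J. Sci. Comput.}, 40:A529--A547, 2018.

\bibitem{St92}
J.~Strain.
\newblock A fast {L}aplace transform based on {L}aguerre functions.
\newblock {\em Math. Comp.}, 58:275--283, 1992.

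\bibitem{Yi09}
L.~Ying.
\newblock Sparse {F}ourier transform via butterfly algorithm.
\newblock {\em SIAM J. Sci. Comput.}, 31:1678--1694, 2009.

\end{thebibliography}

\end{document}
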